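# Data Integration with Range-Copying Sources

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When data sources copy from one another, an integration system must decide which sources to query and in what order. Das Sarma, Dong and Halevy showed that these problems are intractable in general. They singled out an easier case, in which each copier takes *all* the data of one source. We ask what happens when a copier takes only a *range* of that data, such as the records of certain years.

Suppose that each source copies from at most one other, that all selections are on the same ordered attribute, and that tuple counts per range are known. We show that a cheapest set of sources returning all answers can be found in polynomial time, for arbitrary costs and any shape of hierarchy. Maximum coverage is polynomial for unit costs and has a fully polynomial approximation scheme for arbitrary costs.

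Both structural assumptions are needed. A second attribute, or just one source with two parents, makes maximum coverage strongly NP-hard. The same holds for cost minimization with size-based or arbitrary costs. Source ordering is strongly NP-hard already under range copying. With arbitrary costs it remains so without any selections, which contradicts a claim of the original paper unless P = NP.

## 1. INTRODUCTION

A source on the Web often obtains much of its data from other sources. A system that knows these dependencies can avoid paying for the same tuples repeatedly. Das Sarma, Dong and Halevy [3] formalized this with three problems:

1. *Cost minimization* (CMP): retrieve every answer as cheaply as possible.
2. *Maximum coverage* (MCP): retrieve as many answers as possible within a budget.
3. *Source ordering* (SOP): query the sources in the order that returns answers soonest.

Their exact algorithms for these problems need *single-source copying*, where each copier has one parent and takes all of its tuples. Their model also lets a copier apply a selection. In that case they obtain only general-purpose approximations.

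EXAMPLE 1.1. *A publisher $P$ lists books from 1990 to 2019. A wholesaler $W$ copies those with year $\ge 2000$ and adds titles of its own. Shop $S_1$ copies year $<2005$ from $P$. Shops $S_2$ and $S_3$ copy year $<2010$ and year $\ge 2010$ from $W$. Each shop also adds titles.*

*The three shops return every answer, although no source copies all of another. Their ranges cannot simply be treated as intervals on a line. Both $S_1$ and $S_2$ hold the publisher's books of 2003, but only $S_2$ holds the titles the wholesaler added for that year.* □

### 1.1 The Question

*Does single-source copying remain tractable when each copier selects a range?*

The proof of Theorem 4.2 in [3] suggests deleting all selection edges before solving CMP. Example 1.1 shows that this changes the optimum, since it would force us to query $P$ and $W$ as well.

A direct dynamic program over the hierarchy also fails. The sources chosen below a node retrieve that node's tuples on a union of ranges. There are exponentially many such unions, and which one is best depends on choices made in other branches.

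### 1.2 Summary of Contributions

Our main result is that the costs of all these unions can be stored exactly in a table of quadratic size, and that such tables can be combined along the hierarchy (Section 3). This gives exact polynomial algorithms for CMP with arbitrary costs and for MCP with unit costs. For MCP with arbitrary costs it gives a fully polynomial approximation scheme (FPTAS). The guarantees available from [3] were a logarithmic factor for CMP and $1-1/e$ for MCP. The closest exact algorithms we know [1, 2] cover the case of a chain of full copiers with range copiers attached as leaves.

Section 4 shows that the result extends neither to a second attribute nor to a second parent. Section 5 treats source ordering. Table 1 collects the results, using the cost models recalled in Section 2. All proofs are in Appendix A.

Table 1: Summary of results. "Hard" means strongly NP-hard. Entries without a citation follow from this paper.

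| Copying pattern | CMP, NSCM | CMP, LCM/ASCM | MCP, NSCM | MCP, LCM/ASCM | SOP, NSCM/LCM | SOP, ASCM |
|---|---|---|---|---|---|---|
| One parent, no selections | PTIME [3] | PTIME [3] | PTIME [3] | NP-complete [3]; FPTAS | PTIME [3] | Hard |
| **One parent, one attribute** | **PTIME** | **PTIME** | **PTIME** | **FPTAS** | **Hard** | **Hard** |
| One parent, two attributes | PTIME | Hard | Hard | Hard | Hard | Hard |
| One attribute, one source may have two parents | PTIME | Hard | Hard | Hard | Hard | Hard |

## 2. PROBLEM DEFINITION

**Dependencies:** We use the select-copying model of [3]. A set $\mathcal S$ of $N$ sources forms a DAG. Each source *adds* some tuples of its own. From each *parent* it also copies all tuples that satisfy the condition on that edge. A condition is a possibly empty conjunction of predicates $A\ op\ a$, with $op\in\{=,<,\le,>,\ge\}$.

A source *holds* the tuples it adds or copies. Tuples added by different sources are distinct. We write $|v|$ for the number of tuples held by $v$, $\langle\mathcal T\rangle$ for the number held by at least one member of $\mathcal T\subseteq\mathcal S$, and $D=\langle\mathcal S\rangle$.

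DEFINITION 2.1 (RANGE-COPYING FOREST). *A range-copying forest is a select-copying DAG in which every source has at most one parent and all predicates are on the same attribute.* □

Each condition in such a forest defines an interval. The endpoints cut the domain into $m\le 4N+1$ *cells*, numbered in order by $[m]=\{1,\dots,m\}$. A copier $v$ copies an interval $I_v$ of cells. We delete edges whose interval is empty. As in [3, Section 3.2.1], the input gives the number $n_v(a)$ of tuples that $v$ adds in cell $a$. All numbers are in binary.

**Cost models:** The cost of $\mathcal T$ is $\sum_{v\in\mathcal T}c(v)$. Under the *number-of-sources* model (NSCM), $c(v)=1$. Under the *linear* model (LCM), $c(v)=|v|$. Under the *arbitrary* model (ASCM), $c(v)$ is a given nonnegative integer.

**Optimization problems:** CMP asks for a cheapest $\mathcal T$ with $\langle\mathcal T\rangle=D$. MCP asks for a set $\mathcal T$ of cost at most $C_{max}$ that maximizes $\langle\mathcal T\rangle$. SOP asks for an ordering $\Pi=(v_1,\dots,v_N)$ that maximizes
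$$\mathrm{Area}(\Pi)=\sum_{i=1}^N c(v_i)\,\langle\{v_1,\dots,v_i\}\rangle .$$

These definitions concern the query that asks for all tuples. A selection query, on any attributes, only changes the counts $n_v(a)$.

## 3. MCP AND CMP UNDER RANGE COPYING

Fix a range-copying forest. For $\mathcal T\subseteq\mathcal S$, define
$$U_v(\mathcal T)=\begin{cases}[m]&\text{if }v\in\mathcal T,\\ \bigcup_{w\text{ child of }v}\big(U_w(\mathcal T)\cap I_w\big)&\text{otherwise.}\end{cases}$$
By induction from the leaves, a tuple of $v$ in cell $a$ reaches a member of $\mathcal T$ in the subtree of $v$ exactly when $a\in U_v(\mathcal T)$. Hence $\mathcal T$ misses $\sum_v\sum_{a\notin U_v(\mathcal T)}n_v(a)$ tuples.

We treat CMP and MCP together by working in an arbitrary commutative semiring, as is customary for provenance [7]. Let $x_v$ be a weight for querying $v$, $\bar x_v$ a weight for skipping it, and $y_{v,a}$ a weight for missing its cell $a$. We will compute
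$$Z=\sum_{\mathcal T\subseteq\mathcal S}\ \prod_{v\in\mathcal T}x_v\prod_{v\notin\mathcal T}\Big(\bar x_v\prod_{a\notin U_v(\mathcal T)}y_{v,a}\Big).\tag{1}$$

### 3.1 Gap tables

For each subtree we need a weight for every possible value of $U_v$. The useful cells turn out to be those *outside* $U_v$. No chosen source retrieves a range of $v$ that spans such a cell, so the choices on its two sides do not interact. We therefore describe a set by the cells it omits.

For $U\subseteq[m]$, let $\pi(U)$ be the increasing path that starts at $0$, visits the cells not in $U$, and ends at $m+1$. This is a bijection between subsets of $[m]$ and increasing paths from $0$ to $m+1$.

DEFINITION 3.1 (GAP TABLE). *A gap table $g$ has an entry $g(p,q)$ for all $0\le p<q\le m+1$. The $g$-weight of an increasing path is the product of the entries of its arcs. The table* represents *the function that maps $U\subseteq[m]$ to the $g$-weight of $\pi(U)$.* □

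We write $\mathrm{total}(g)$ for the sum of this function over all $U$. It is a sum over paths in a DAG and takes $O(m^2)$ operations.

EXAMPLE 3.2. *Let $m=3$ and use the $(\min,+)$ semiring. Two leaves that add no tuples copy $[1,2]$ at cost 5 and $[2,3]$ at cost 4. They can supply their parent with $\emptyset$, $\{1,2\}$, $\{2,3\}$ or $\{1,2,3\}$. The costs are represented by $g(p,p+1)=0$, $g(0,3)=5$, $g(1,4)=4$ and $g(0,4)=9$, with all other entries $\infty$.* □

The definition of $U_v$ intersects with intervals and takes unions. Gap tables are closed under both operations.

LEMMA 3.3 (WINDOW). *Given a table representing $F$ and a nonempty interval $I\subseteq[m]$, we can compute in $O(m^3)$ operations a table representing $U\mapsto\sum_{V:\,V\cap I=U}F(V)$.* □

LEMMA 3.4 (UNION). *Given tables representing $F$ and $G$, we can compute in $O(m^4)$ operations a table representing $U\mapsto\sum_{V\cup W=U}F(V)G(W)$.* □

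Lemma 3.4 is the central step. Following two paths at once requires pairs of positions, so repeating this over many branches might be expected to need exponentially many states. However, a cell is missing from $V\cup W$ only if both paths visit it, and there the pair collapses to one position. The output table therefore has the same size as each input.

### 3.2 The algorithm

```
0: Input: Range-copying forest; weights x[v], xbar[v], y[v,a].
   Output: The sum Z.
1: for each source v, children before parents
2:     g = the table with g(p,p+1) = 1 and all other entries 0;
3:     for each child w of v:  g = UNION(g, WINDOW(g_w, I_w));
4:     g_v(p,q) = g(p,q) * y[v,q] for all p < q, where y[v,m+1] = xbar[v];
5:     g_v(0,m+1) = g_v(0,m+1) + x[v] * total(g);
6: return the product of total(g_v) over all roots v;
```

Algorithm 1: RANGESUM. The constants and operations are those of the semiring.

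THEOREM 3.5. *For every range-copying forest and every commutative semiring, Algorithm* RANGESUM *computes $Z$ in $O(Nm^4)$ semiring operations.* □

Suitable semirings give our main result. Below, a step is an addition or comparison of integers of polynomial length.

THEOREM 3.6. *The following hold for range-copying forests:*

- *CMP can be solved exactly in $O(Nm^4)$ steps under NSCM, LCM and ASCM.*
- *MCP can be solved exactly in $O(Nm^4d^2)$ steps under all three models, where $d=1+\min(C_{max},D)$. In particular, it is in PTIME under NSCM.*
- *MCP has an FPTAS under LCM and ASCM.*
- *If sources are available independently with given rational probabilities, the probability that the available sources hold every tuple can be computed exactly in PTIME.* □

The FPTAS cannot be replaced by an exact polynomial algorithm unless P = NP, because MCP under LCM and ASCM is NP-hard even without copying [3].

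## 4. MORE GENERAL COPYING

We now relax the two assumptions of Definition 2.1. In this section the input lists the values of the tuples each source adds, with their multiplicities.

One case stays easy for a simple reason. Under unit costs, a copier whose own tuples are retrieved elsewhere can be exchanged for its only parent.

PROPOSITION 4.1. *If at most $r$ sources of a select-copying DAG have more than one parent, then CMP under NSCM can be solved in $2^r$ times polynomial time, for any number of attributes.* □

All other cases become hard. For two attributes with two-sided ranges this is expected, since the problem includes covering points by rectangles [2]. We show that one operator per attribute suffices, whichever operators are chosen.

THEOREM 4.2. *Fix $op_A,op_B\in\{=,<,\le,>,\ge\}$. Consider select-copying DAGs of depth at most four in which each source has at most one parent, and each predicate has the form $A\ op_A\ a$ or $B\ op_B\ b$ for two integer attributes $A$ and $B$. On these inputs, CMP is strongly NP-hard under LCM and ASCM, and MCP is strongly NP-hard under all three cost models.* □

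The one-parent assumption does not tolerate even one exception. A source with two parents can join two chains of copiers. Each chain simulates one side of a line in the plane, and together they encode any planar graph.

THEOREM 4.3. *Consider select-copying DAGs with one attribute in which one source has two parents and every other source has at most one. On these inputs, CMP is strongly NP-hard under LCM and ASCM, and MCP is strongly NP-hard under all three cost models. This holds even if the underlying undirected graph is a tree.* □

## 5. THE SOURCE ORDERING PROBLEM

Theorem 3.6 finds good sets for each budget separately, whereas an ordering needs nested sets. We show that this makes the problem hard.

All costs in this section are positive. The *start* of a source is the total cost of the sources before it. Let $L(\Pi)$ be the sum, over all tuples, of the start of the tuple's first holder. Then
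$$\mathrm{Area}(\Pi)=D\sum_vc(v)-L(\Pi),$$
so SOP amounts to minimizing $L$.

An *assignment* gives each tuple to one of its holders, and gives tuples with the same holders to the same source. The *load* $w_v$ is the number of tuples given to $v$. Summing over unordered pairs of distinct sources, define
$$\Lambda(w)=\sum_{\{u,v\}}\min\big(w_uc(v),\,w_vc(u)\big).$$
The next lemma is a form of Smith's rule [16].

LEMMA 5.1. *The minimum of $L$ over orderings equals the minimum of $\Lambda$ over assignments. The latter is attained by giving each tuple to its first holder in any optimal ordering.* □

Our reductions give groups of sources a binary choice of who receives their shared tuples. The function $\Lambda$ then becomes a hard quadratic function of these choices.

THEOREM 5.2. *Under each of NSCM, LCM and ASCM, SOP is strongly NP-hard on range-copying forests of depth at most two.* □

THEOREM 5.3. *Under ASCM, SOP is strongly NP-hard for single-source copying without selections. This holds even if every connected component is an isolated source or one source with two copiers.* □

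Theorem 5.1(3) and Table 2 of [3] state that SOP is in PTIME for single-source copying under all cost models. By Theorem 5.3, this fails for ASCM unless P = NP. Our results do not contradict the statement for NSCM or LCM.

## 6. CONCLUSIONS AND RELATED WORK

Copying only part of a source need not make source selection hard. With one parent per source and ranges on one attribute, the polynomial cases of CMP and MCP in [3] all survive, although those of SOP do not. It remains open whether the factor $m^4$ can be reduced. We also do not know how well MCP with arbitrary costs can be approximated when copiers take a random fraction of a range.

The closest algorithms come from geometric covering. Chakrabarty, Grant and Könemann [1] solve *priority line cover* exactly. In our terms, this is CMP for a chain of full copiers that cannot be queried, with range copiers as leaves. Katz, Mitchell and Nir [10] give related dynamic programs for segments and rays, and Chan and Grant [2] give one for a wider class of planar shapes. Theorem 3.6 allows arbitrary branching and selections on inner edges, and it also handles budgets and counting. The APX-hard *priority tree cover* problem of [1] is different, since there the attribute domain branches and the hierarchy is a chain. Without selections, MCP on a forest is a budgeted phylogenetic diversity problem [13].

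Several of our tools are borrowed. Lemma 3.4 is a weighted analogue of the fact that the common epochs of two independent renewal processes form a renewal process [11]. Its computation follows the method of Perl and Shiloach for disjoint paths in a DAG [14]. The FPTAS uses knapsack rounding [9]. The set system in Theorem 4.2 is Chan and Grant's Special-3SC [2], which we realize with restricted predicates. Theorem 4.3 reuses its vertex gadget.

Later work on integration studies source selection by data quality [4] and ordering with incomplete overlap statistics [15]. Minimizing $L$ is closely related to min-sum set cover [5] and pipelined set cover [12]; see [8] for a general framework. The hardness results in [5, 12] concern general set systems.

## APPENDIX

## A. PROOFS

**Proof of Lemma 3.3:** Let $g$ represent $F$ and let $I=[l,r]$. For $l-1\le p<q\le r+1$, put $p^*=0$ if $p=l-1$ and $p^*=p$ otherwise. Likewise put $q^*=m+1$ if $q=r+1$ and $q^*=q$ otherwise. Let $g'(p,q)$ be the total $g$-weight of the increasing paths from $p^*$ to $q^*$ with no inner vertex in $I$. Set $g'(p,p+1)=1$ when $p<l-1$ or $p\ge r+1$, and set all remaining entries to 0. Summing over paths takes $O(m^2)$ operations per starting vertex.

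If $U\not\subseteq I$, then $\pi(U)$ jumps over a cell outside $I$. That arc has $g'$-weight 0, as required.

If $U\subseteq I$, then $V\cap I=U$ means that the vertices of $\pi(V)$ in $I$ are exactly $I\setminus U$. Cutting $\pi(V)$ at these vertices gives one path of the kind counted by $g'$ for each arc of $\pi(U)$ between $l-1$ and $r+1$. Conversely, any such paths concatenate to a valid $\pi(V)$. By distributivity, the $g'$-weight of $\pi(U)$ is $\sum_{V\cap I=U}F(V)$. □

**Proof of Lemma 3.4:** Let $g$ and $h$ represent $F$ and $G$. Give a pair of increasing paths $(P,Q)$ the $g$-weight of $P$ times the $h$-weight of $Q$. Let $k(p,q)$ be the total weight of the pairs of paths from $p$ to $q$ that have no common inner vertex.

We have $V\cup W=U$ exactly when the common vertices of $\pi(V)$ and $\pi(W)$ are the vertices of $\pi(U)$. Cut both paths at these vertices. This gives a bijection between such pairs $(V,W)$ and the ways of choosing, for each arc $(p,q)$ of $\pi(U)$, one pair counted by $k(p,q)$. Weights multiply, so $k$ represents the required function.

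To compute $k$, fix $p$. For $i,j\ge p$, let $E(i,j)$ be the total weight of the pairs in which $P$ runs from $p$ to $i$, $Q$ runs from $p$ to $j$, and the only common vertex is $p$. Then $E(p,p)=1$, and $E(i,i)=0$ for $i>p$. Moreover,
$$E(i,j)=\sum_{p\le i'<i}E(i',j)\,g(i',i)\quad(i>j),\qquad E(i,j)=\sum_{p\le j'<j}E(i,j')\,h(j',j)\quad(j>i).$$
Indeed, if $i>j$ then $i$ cannot lie on $Q$, so removing or appending the last arc of $P$ preserves disjointness. The other case is symmetric. Removing the last arcs of both paths gives
$$k(p,q)=\sum_{p\le i,j<q}E(i,j)\,g(i,q)\,h(j,q).$$
Evaluating $E$ in order of $i+j$, and then $k(p,\cdot)$, takes $O(m^3)$ operations for each $p$. □

**Proof of Theorem 3.5:** For a subset $\mathcal T$ of the subtree of $v$, let $\mathrm{wt}_v(\mathcal T)$ be the product of the factors in (1) that belong to sources of this subtree. Let $F_v(U)$ be the sum of $\mathrm{wt}_v(\mathcal T)$ over those $\mathcal T$ with $U_v(\mathcal T)=U$. We show by induction that $g_v$ represents $F_v$.

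Line 2 represents the function that is 1 at $\emptyset$ and 0 elsewhere. By Lemmas 3.3 and 3.4, after line 3 the table $g$ represents
$$H(U)=\sum\prod_{w\text{ child of }v}\mathrm{wt}_w(\mathcal T_w),$$
where the sum is over choices of a subset $\mathcal T_w$ of each child's subtree such that $\bigcup_w(U_w(\mathcal T_w)\cap I_w)=U$. Separating the cases $v\notin\mathcal T$ and $v\in\mathcal T$ gives
$$F_v(U)=\bar x_v\,H(U)\prod_{a\notin U}y_{v,a}\;+\;\mathbf 1[U=[m]]\;x_v\sum_VH(V).$$
The path $\pi(U)$ enters $m+1$ and each cell outside $U$ exactly once, so line 4 produces the first term. The arc $(0,m+1)$ is the whole of $\pi([m])$ and lies on no other path, so line 5 adds the second term.

The sum (1) factors over the trees of the forest, which justifies line 6. Each lemma is applied fewer than $N$ times. □

**Proof of Theorem 3.6:** The LCM costs are obtained in $O(Nm)$ steps by passing cell counts down the forest. In each optimization below, an optimal set is recovered by tracing back the minima.

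*First bullet:* Use the $(\min,+)$ semiring with $x_v=c(v)$ and $\bar x_v=0$. Let $y_{v,a}=\infty$ if $n_v(a)>0$, and $y_{v,a}=0$ otherwise. Then $Z$ is the least cost of a set that misses no tuple.

*Second bullet:* Use polynomials in a variable $t$ with coefficients in the $(\min,+)$ semiring, dropping terms of degree $d$ or more. Each operation takes $O(d^2)$ steps. Write $[z;j]$ for the monomial with coefficient $z$ and degree $j$, and let $\bar x_v=[0;0]$.

If $C_{max}\le D$, take $x_v=[0;c(v)]$ and $y_{v,a}=[n_v(a);0]$. The coefficient of $t^j$ in $Z$ is the least number of tuples missed at cost $j$. Otherwise take $x_v=[c(v);0]$ and $y_{v,a}=[0;n_v(a)]$. The coefficient of $t^j$ is then the least cost of missing exactly $j$ tuples. Either list solves MCP. Under NSCM we may assume $C_{max}\le N$.

*Third bullet:* Keep the original costs throughout. Call $v$ affordable if $c(v)\le C_{max}$. Set $n_v(a)=0$ whenever no affordable source holds these tuples. If no tuples remain, return the empty set.

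Otherwise let $\mu$ be the largest size of an affordable source. Every remaining $n_v(a)$ is at most $\mu$, and $\mu\le\mathrm{OPT}$. Put $\theta=\epsilon\mu/(Nm)$ and replace $n_v(a)$ by $\lfloor n_v(a)/\theta\rfloor$. At most $(Nm)^2/\epsilon$ tuples remain, so the second bullet solves the new instance in time polynomial in the input and $1/\epsilon$. Rounding loses at most $Nm\theta\le\epsilon\,\mathrm{OPT}$.

*Fourth bullet:* Write the probability that $v$ is available as $x_v/(x_v+\bar x_v)$ with nonnegative integers. Let $y_{v,a}=0$ if $n_v(a)>0$, and $y_{v,a}=1$ otherwise. The answer is $Z/R$, where $R=\prod_v(x_v+\bar x_v)$. Since $0\le Z\le R$, we can compute in the integers modulo $R+1$. □

**Proof of Proposition 4.1:** Number the sources from 1 so that parents precede children. Among optimal solutions, choose $\mathcal T$ with the least sum of numbers. Let $v$ have at most one parent. We claim that $v\in\mathcal T$ exactly when $v$ adds a tuple held by no proper descendant of $v$ in $\mathcal T$.

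If there is such a tuple, $v$ is needed. If there is none and $v\in\mathcal T$, replace $v$ by its parent, or delete it if it has none. No tuple is lost, which contradicts the choice of $\mathcal T$.

Thus $\mathcal T$ can be reconstructed bottom-up from its members that have several parents. We try all $2^r$ possibilities and keep a smallest result that holds every tuple. □

Theorems 4.2 and 4.3 share their last step. A *candidate instance* consists of a select-copying DAG with individually listed tuples, a set of childless sources called *candidates* that add no tuples, and a positive integer $K$ at most the number of candidates. It asks whether at most $K$ candidates together hold all tuples. We also require two things:

- a value $\bot$ that violates the condition of every candidate, and
- a permitted predicate $\varphi$ that is true on $\bot$ and false on every tuple.

LEMMA A.1. *A candidate instance reduces to CMP under LCM and ASCM, and to MCP under all three models. The reductions use polynomially bounded numbers and change the graph only by attaching at most one new leaf to each source.* □

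**Proof of Lemma A.1:** For CMP under ASCM, give candidates cost 1 and all other sources cost $K+1$.

For CMP under LCM, let $W=KD+1$. Each candidate adds $W$ tuples of value $\bot$, and each other source adds $(K+1)W$ such tuples. Give every source a new child that copies by $\varphi$ and adds one tuple. Every solution contains all the new children. Together they hold all the new tuples and none of the original ones.

A candidate now costs between $W$ and $W+D$, and every other original source costs at least $(K+1)W$. So the original tuples can be retrieved at an additional cost below $(K+1)W$ exactly when $K$ candidates suffice.

MCP under ASCM or LCM decides whether a given budget retrieves all tuples, so these reductions apply to it too. For MCP under NSCM, let each candidate add $D+1$ tuples. Then $K$ sources hold $K(D+1)+D$ tuples exactly when they are candidates that hold all original tuples. □

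**Proof of Theorem 4.2:** Vertex Cover is NP-complete on cubic graphs [6]. Let $H=(V,E)$ be cubic, with edges numbered from 1, and let $\tau$ be its vertex cover number.

A root adds a tuple $r_h$ for each edge $h$. Each vertex $v$, with incident edges $e<f<g$, gets its own copy of the following gadget. Source $P_v$ copies all of the root and adds $t_3,t_4$. Source $Q_v$ copies all of $P_v$ and adds $t_1,t_2$. Candidates $X_e,X_f,X_g,Y$ copy from $Q_v$, and candidate $Y'$ copies from $P_v$.

We may exchange the attributes, negate an attribute, and shift constants by one. So it suffices to treat the two cases below.

| | $op_A$ is $=$, and $op_B$ is $=$ or $\ge$ | Both are $\le$ |
|---|---|---|
| $r_h$ | $(h,0)$ | $(2h,-2h)$ |
| $t_1,\ t_2$ | $(e,2),\ (f,2)$ | $(2e,1-2f),\ (2e+1,-2f)$ |
| $t_3,\ t_4$ | $(f,1),\ (g,1)$ | $(2f,1-2g),\ (2f+1,-2g)$ |
| $X_h$ | $A=h$ | $A\le2h\wedge B\le-2h$ |
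| $Y$ | $B\ op_B\ 2$ | $A\le2e+1\wedge B\le1-2f$ |
| $Y'$ | $B\ op_B\ 1$ | $A\le2f+1\wedge B\le1-2g$ |
| $\bot,\ \varphi$ | $(0,0),\ A=0$ | $(0,0),\ A\le0$ |

In both cases the candidates hold
$$X_e=\{r_e,t_1\},\quad Y=\{t_1,t_2\},\quad X_f=\{r_f,t_2,t_3\},\quad Y'=\{t_3,t_4\},\quad X_g=\{r_g,t_4\}.$$
The only way to retrieve $t_1,\dots,t_4$ with at most two candidates is $\{Y,Y'\}$, which retrieves no root tuple. Any other way uses at least three candidates and can be replaced by $\{X_e,X_f,X_g\}$. All root tuples are retrieved exactly when the vertices using the second option form a vertex cover. So the least number of candidates is $2|V|+\tau$. The depth is three, and Lemma A.1 adds at most one. □

**Proof of Theorem 4.3:** Vertex Cover is NP-complete on connected planar graphs [6]. Let $H=(V,E)$ be such a graph, with $E\ne\emptyset$ and vertex cover number $\tau$.

*Layout:* Embed $H$ in the plane and draw a new edge alongside each edge of a spanning tree. A thin neighborhood of the new tree is a disk containing all vertices. Its boundary crosses each edge of $H$ twice, once near each endpoint. Number the crossings $1,\dots,2|E|$ along the boundary, and identify each vertex and each edge with the set of its crossings.

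Two vertices cannot have alternating crossings, since their stars are disjoint inside the disk. The same holds for two edges, since their middle parts are disjoint outside it. The *span* of a vertex or edge is its largest crossing minus its smallest.

*Construction:* Create a source $P_\gamma$ for each vertex or edge $\gamma$. Arrange the vertex sources in a chain of full copiers, in nonincreasing order of span from the top. Arrange the edge sources in a second such chain. A source $J$ copies everything from the bottoms of both chains. It is the only source with two parents. The tuples and candidates are as follows.

- For each crossing $i$, a candidate $X_i$ copies $[4i-1,4i+1]$ from $J$.
- For each two consecutive crossings $i<j$ of a vertex $v$, source $P_v$ adds tuples at $4i+1$ and $4j-1$. A *link* candidate copies $[4i+1,4j-1]$ from $P_v$.
- For an edge $e$ with crossings $i<j$, source $P_e$ adds tuples at $4i$, $4i+2$ and $4j$. Two candidates copy $[4i,4i+2]$ and $[4i+2,4j]$ from $P_e$.

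We claim that a candidate attached to $P_\gamma$ holds only tuples added by $P_\gamma$. Let $P_\delta$ be higher in the same chain. If one crossing of $\delta$ lay between $\min\gamma$ and $\max\gamma$, then all would, since crossings do not alternate. The span of $\delta$ would then be smaller than that of $\gamma$, a contradiction. Each tuple added by $P_\delta$ lies in $[4i-1,4i+2]$ for some $i\in\delta$. It therefore lies outside $[4\min\gamma,4\max\gamma]$, which proves the claim.

*Counting:* For a vertex $v$ of degree $d$, its $d$ candidates $X_i$ and its $d-1$ links alternate along a path. Each tuple added by $P_v$ is held by exactly two candidates, which are neighbors on this path. So we must choose a vertex cover of the path. The links form the only one of size $d-1$, and the $X_i$ form one of size $d$.

For an edge $e=\{i,j\}$ with $i<j$, no $X$-candidate holds the tuple at $4i+2$. One of the edge's two candidates is therefore needed. One suffices exactly when $X_i$ or $X_j$ is chosen.

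Given a solution, let $C$ be the set of vertices with a chosen $X_i$, and let $u$ be the number of edges not touched by $C$. The solution has size at least
$$(2|E|-|V|)+|C|+|E|+u\ \ge\ 3|E|-|V|+\tau .$$
A minimum vertex cover attains this bound. Now apply Lemma A.1 with $\bot=0$ and with $A=0$ as $\varphi$. □

**Proof of Lemma 5.1:** For any ordering $\Pi$ and any assignment,
$$L(\Pi)\le\sum_{u\text{ before }v}c(u)\,w_v,$$
with equality for the first-holder assignment. The right side is at least $\Lambda(w)$. It equals $\Lambda(w)$ when the sources are sorted by nonincreasing $w_v/c(v)$. Both statements follow. □

**Proof of Theorem 5.2:** We reduce from Max Cut on simple graphs, which is NP-complete [6]. Let $H=(V,E)$ have its edges numbered from 1. We begin with NSCM, which is a special case of ASCM.

*Construction:* For each vertex $v$, form a sequence that starts with 1 and continues with the block $2e,\,2,\,2e-1,\,1$ for each edge $e$ at $v$. Use these positive numbers to label the links of a path of $4\deg(v)+2$ sources. Let $\beta_h$ be the sum of the labels at source $h$. Both ends of the path have $\beta_h=1$. In between, each edge $e$ at $v$ contributes four consecutive sources with values
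$$2e+1,\quad 2e+2,\quad 2e+1,\quad 2e.$$

Number the path sources $1,\dots,n$, path by path. Put $s=2|E|+3$, $\lambda=(n+2)s$ and $M=n^2(\lambda+s)$, and note that $\beta_h<s$. Add $M$ *plain* sources numbered $n+1,\dots,n+M$.

Each numbered source $h$ copies $[2h-1,2h+1]$ from a root $R$. The root adds $s$ tuples of value $2h+1$ for each link $\{h,h+1\}$. Each path source adds enough tuples to reach size $\lambda+\beta_h$. Each plain source adds $\lambda$ tuples.

Every path source adds at least $\lambda-2s\ge|R|$ tuples. So if $R$ precedes the last path source, exchanging the two lowers the coverage of no prefix. By Lemma 5.1, we need only consider assignments in which $R$ has load 0. The total load of the path sources is then fixed, and
$$\Lambda=\text{const}-M\sum_{h\le n}\max(w_h-\lambda,0)+\Lambda_0,\qquad\text{where }\ \Lambda_0=\sum_{h<h'\le n}\min(w_h,w_{h'})<M.$$

*Each path has two states:* Call a path source a *taker* if it receives the tuples of all its links. A taker has load $\lambda+\beta_h$, and every other path source has load below $\lambda$. No two takers are adjacent, so $\sum_h\max(w_h-\lambda,0)$ is the total label of the links that touch a taker. This is largest exactly when takers and non-takers alternate along every path. Since $0\le\Lambda_0<M$, every optimal assignment of the kind considered has this form.

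There are two alternating states for the path of $v$. Put $\sigma_v=1$ if its sources with values $2e+1$ are the takers, and $\sigma_v=-1$ otherwise.

*The objective counts uncut edges:* Let $\nu_\rho$ be the number of path sources with load at least $\rho$. Since $\sum_{\rho\ge1}\nu_\rho$ is fixed,
$$\Lambda_0=\sum_{\rho\ge1}\binom{\nu_\rho}{2}=\text{const}+\tfrac12\sum_{\rho\ge1}\nu_\rho^2 .$$
An inner non-taker has load $\lambda+\beta_h-2s$. The two ends of a path have loads $\lambda+1$ and $\lambda+1-s$ in either state. Hence $\nu_\rho$ depends on the signs only at four levels per edge, and all these levels are distinct.

For $e=uv$, let $\kappa_e=(\sigma_u+\sigma_v)/2$. Let $2p_e$ and $2q_e$ be the numbers of path sources with $\beta_h\ge2e+1$ and $\beta_h\ge2e+2$, respectively. Let $z=n/2+|V|$, which counts the takers and the non-taker ends. Then:

| $\rho$ | $\lambda+2e+1$ | $\lambda+2e+2$ | $\lambda-2s+2e+1$ | $\lambda-2s+2e+2$ |
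|---|---|---|---|---|
| $\nu_\rho$ | $p_e+\kappa_e$ | $q_e-\kappa_e$ | $z+p_e-\kappa_e$ | $z+q_e+\kappa_e$ |

The four squares sum to a constant plus $4\kappa_e^2$. So $\Lambda$ is a computable constant plus twice the number of edges not cut by $\sigma$. All numbers are polynomially bounded.

*LCM:* Add a source $G$ from which $R$ copies $A\ge1$. For each numbered source $h$, let $G$ add tuples of value $2h$ until $h$ has size exactly $\lambda+s$. Then $|R|\ge Ms\ge\lambda+s$. Let $G$ also add tuples of value 0 until $|G|$ is at least the total size of the other sources.

Under LCM, $\sum_v|v|\cdot\mathrm{start}(v)=\sum_{\{u,v\}}|u||v|$ does not depend on the ordering. So minimizing $L$ means maximizing the sum, over all tuples, of the starts of all holders except the first.

Move $G$ to the front. No other start decreases. If $G$ becomes the first holder of a tuple, the sum loses the old start of $G$, which is at most $|G|$. It gains the new start of the former first holder, which is at least $|G|$. So some optimal ordering begins with $G$.

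After $G$, what remains is the NSCM instance with all costs multiplied by $\lambda+s$, except that $R$ may cost more. Raising the cost of $R$ cannot lower $L$. It does not raise the optimum either, because an optimal assignment gives $R$ load 0, so $R$ can be queried last. □

**Proof of Theorem 5.3:** We are given positive integers $a_1,\dots,a_n$ with sum $kb$, where $k\le n$. Deciding whether they split into $k$ groups of sum $b$ is strongly NP-complete, as it includes 3-Partition [6].

*Construction:* Let $Q=n+1$. For each pair $e=(i,j)\in[n]\times[k]$, put $\alpha_e=ia_i$ and $\beta_e=ja_i$, and create three sources:

- an *original* of cost $Qa_i$ that adds $\alpha_e+\beta_e$ tuples;
- a *cheap* full copier of it, of cost $Qa_i$, that adds $Qa_i-\alpha_e+\eta_e$ tuples;
- an *expensive* full copier of it, of cost $(Q+1)a_i$, that adds $(Q+1)a_i-\alpha_e$ tuples.

Add an isolated source $G$ with cost $M$ and $M$ tuples. We choose $M$ and the rationals $\eta_e\in(-1,1)$ below, and scale the tuple counts to integers at the end.

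If an original precedes its cheap copier, exchanging them keeps the sequence of costs and lowers the coverage of no prefix. By Lemma 5.1, we may assume that all originals have load 0. An assignment is then a 0/1 vector $x$, where $x_e=1$ means that the expensive copier receives the original's tuples. Call the receiving copier the *leader* and the other the *follower*. Their costs are $\ell_e=(Q+x_e)a_i$ and $f_e=(Q+1-x_e)a_i$.

*The quadratic part:* Let $\Lambda_0(x)$ be the contribution to $\Lambda$ of all pairs of copiers when every $\eta_e$ is 0. A leader then has load $\ell_e+\beta_e$, and a follower has load $f_e-\alpha_e$. The pairs contribute as follows:
$$\begin{aligned}
\text{two leaders:}\quad&\ell_e\ell_{e'}+\min(\beta_e\ell_{e'},\beta_{e'}\ell_e),\\
\text{two followers:}\quad&f_ef_{e'}-\alpha_ef_{e'}-\alpha_{e'}f_e+\min(\alpha_ef_{e'},\alpha_{e'}f_e),\\
\text{leader of }e\text{, follower of }e':\quad&\ell_ef_{e'}-\alpha_{e'}\ell_e .
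\end{aligned}$$
The last line includes $e=e'$. The products of two costs sum to a constant. All other terms except the minima are affine in $x$.

Let $e=(i,j)$ and $e'=(i',j')$. The first minimum is $a_ia_{i'}\min\big(j(Q+x_{e'}),\,j'(Q+x_e)\big)$. If $j<j'$, then $j(Q+1)\le j'Q$, so the minimum is affine. The case $j>j'$ is symmetric. If $j=j'$, the minimum equals $ja_ia_{i'}(Q+x_ex_{e'})$. In the same way, the second minimum is affine if $i\ne i'$, and equals $ia_i^2\big(Q+(1-x_e)(1-x_{e'})\big)$ if $i=i'$.

Using $x_e^2=x_e$, we obtain $\Lambda_0(x)=\mu_0+\sum_e\mu_ex_e+\Phi(x)$, where
$$\Phi(x)=\frac12\sum_jj\Big(\sum_ia_ix_{ij}-b\Big)^2+\frac12\sum_iia_i^2\Big(\sum_jx_{ij}-1\Big)^2 .$$
The $\mu$'s are computable multiples of $1/2$, bounded by a polynomial in $n$ and $\max_ia_i$. We have $\Phi(x)=0$ if $x$ encodes a valid split, and $\Phi(x)\ge1/2$ otherwise.

*Cancelling the linear part:* Let $C$ be the total cost of the copiers. Put $M=8C(1+\sum_e|\mu_e|)$ and $\eta_e=-\mu_e/M$. All tuple counts are positive, since $Qa_i-\alpha_e\ge1$.

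The pair formed by $G$ and a copier $v$ contributes $M\min(c(v),w_v)$. Since $|\eta_e|<1\le\alpha_e,\beta_e$, this minimum is the cost for a leader and the load for a follower. The cheap copier is the follower exactly when $x_e=1$. So the two copiers of $e$, paired with $G$, contribute
$$M\big((2Q+1)a_i-\alpha_e\big)-\mu_ex_e .$$
The perturbations change the contribution of the pairs of copiers by at most $C\sum_e|\eta_e|<1/8$.

Therefore $\Lambda$ differs from a computable constant plus $\Phi(x)$ by less than $1/8$, and its minimum reveals whether a valid split exists. Multiplying all tuple counts by $2M$ makes them polynomially bounded integers and multiplies $\Lambda$ by $2M$. □
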